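\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\allowdisplaybreaks

\title{Optimal high dimensional discriminant rules under joint shrinkage of the covariance matrix and mean vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical Bayes discriminant rules are usually built in two stages. The data are decorrelated with a shrinkage estimator of the covariance matrix, and the decorrelated mean vector is then shrunk by $f$-modeling or $g$-modeling. We ask how the two kinds of shrinkage should be combined when the dimension is proportional to the sample size. In our model the covariance matrix has any well conditioned spectrum and uniformly distributed eigenvectors, and the coordinates of the decorrelated mean difference have any limiting distribution of finite positive variance. For all but countably many signal strengths, we find the smallest limiting error rate of any classifier. One rule attains it without knowing the spectrum, the distribution of the means, or whether that distribution appears before or after decorrelation. Under explicit nondegeneracy conditions, two-stage rules with a rotation equivariant covariance estimator are strictly suboptimal, whatever mean estimator they use. The main step shows that not knowing the covariance matrix acts as a linear Gaussian channel whose noise grows with the signal.

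\noindent{\bf Keywords}: High dimensional discriminant analysis; Nonparametric empirical Bayes; Nonlinear shrinkage; Decorrelation; Optimal error rate
\end{abstract}

\section{Introduction}

Classification problems in genomics, imaging and chemometrics often have as many features as samples, or more. Fisher's linear discriminant rule \cite{anderson} depends on a precision matrix and a mean difference, and the sample versions of both are unreliable in this situation. There is a large literature on repairing each of them.

For the precision matrix, one may ignore the correlations \cite{bickel} or assume sparsity. Sparsity assumptions lead to optimal rates and phase diagrams \cite{caizhang,fanjinyao}. Without such structure, one can still shrink the sample eigenvalues, using random matrix theory \cite{lp} or sample splitting \cite{lam}. Exact limiting error rates are known for ridge regularized rules \cite{dobriban,wangjiang}, and \cite{lolas} optimized over nonlinear shrinkage functions. These results concern rules that are linear in the sample mean difference. Such rules do not use the distribution of the coordinates of the mean vector.

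For the mean vector, that distribution can be learned by $f$-modeling \cite{greenshtein} or $g$-modeling \cite{dicker}, in the terminology of \cite{efron}. Both methods are designed for independent features, so \cite{park} and Kim, Park and Park \cite{kim} apply them after decorrelation. The latter paper compares many pairs of precision and mean estimators and finds that no pair dominates. Its theory assumes a consistent precision estimator, and it leaves open how the change in the structure of the mean under decorrelation should affect the method. Recently, \cite{hanzhang} obtained rates for learning the prior under dependence, and pointed out that coordinatewise rules can fall short of the full posterior mean. To our knowledge, the best possible error rate was not known when the means are non-Gaussian and the covariance matrix cannot be estimated consistently.

This paper gives three results for that situation, assuming that the eigenvectors of the covariance matrix are uniformly distributed. First, we determine the optimal limiting error rate over all classifiers, and construct one rule that attains it adaptively. Second, we show that decorrelating with an equivariant estimator and then shrinking the mean is strictly worse, apart from degenerate cases. No choice between $f$-modeling and $g$-modeling closes this gap. Third, we give a condition under which the optimum is attained in polynomial time.

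The main step, Lemma \ref{lem:channel}, replaces the unknown covariance matrix by a linear Gaussian model with a known, rotation invariant design. The mutual information of such models was predicted in \cite{takeda,tulino}. The prediction was proved for designs with a Gaussian factor in \cite{barbier} and for narrow spectra in \cite{li}. We need it as a tool for general spectra, so we include a proof that follows the Hamilton--Jacobi approach to inference problems \cite{cmx}.

Section \ref{sec:rule} describes the model and the rule. Section \ref{sec:asymp} states the asymptotic results, Section \ref{sec:ex} gives examples, and Section \ref{sec:conc} concludes. The proofs are in the appendices.

\section{Construction of discriminant rules}\label{sec:rule}

Let $X_{ij}\sim N_p(\mu_i,\Sigma)$ be independent for $i=1,2$ and $j=1,\dots,n$. A new observation $x^{new}$ comes from either group with probability $1/2$. We let $p/(2n)\to\gamma\in(0,\infty)$ and put $a_n=(n/2)^{1/2}$. The midpoint $(\mu_1+\mu_2)/2$ is any nonrandom vector. We assume the following.
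\begin{enumerate}
\item[(A1)] $\Sigma=OTO^\top$, where $O$ is a Haar orthogonal matrix and $T$ is nonrandom and diagonal. The entries of $T$ lie in $[1/\kappa,\kappa]$, and their empirical distribution converges to $H$.
\item[(A2)] $a_n(\mu_1-\mu_2)=\psi(\Sigma)\theta$ for a positive continuous function $\psi$. The vector $\theta$ is exchangeable and independent of $O$. Its empirical distribution converges in probability, in the Wasserstein metric $W_2$, to a distribution $G$ with positive variance and second moment $m<\infty$.
\end{enumerate}
If $\psi(t)=t^{1/2}$, then $\theta/a_n$ is the decorrelated mean difference, as in \cite{kim}. The choices $\psi=1$ and $\psi(t)=t$ put the structure on the raw mean difference and on Fisher's direction, respectively. Assumption (A2) covers i.i.d.\ coordinates and fixed vectors in random order. The scaling keeps the Mahalanobis distance of order one. Error rates are averaged over the data, $O$ and $\theta$.

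Write $\chi(t)=\psi(t)/t$, so that Fisher's direction is proportional to $b=\chi(\Sigma)\theta$. We use the statistics
\begin{gather*}
z=a_n(\bar X_1-\bar X_2)=\psi(\Sigma)\theta+\Sigma^{1/2}\xi,\qquad
x=\Big(1+\frac1{2n}\Big)^{-1/2}\Big(x^{new}-\frac{\bar X_1+\bar X_2}2\Big),\\
S=\frac1{2n-1}\Big\{\sum_{i,j}(X_{ij}-\bar X_i)(X_{ij}-\bar X_i)^\top+xx^\top\Big\},
\end{gather*}
where $\xi\sim N_p(0,I)$. The new observation enters the scatter matrix, as it does in the classical likelihood ratio rule \cite{anderson}. Its label is not needed for this.

\subsection{Shrinkage of the covariance matrix}

Suppose for the moment that $dS$ is Wishart with scale $\Sigma$ and $d$ degrees of freedom, where $p/d\to\gamma$. By Ledoit and P\'ech\'e \cite{lp}, there is a random pair $(\lambda,t)$ with $t\sim H$ such that
\begin{equation}\label{eq:LP}
p^{-1}\tr\{f(S)g(\Sigma)\}\to\E f(\lambda)g(t)\quad\text{almost surely}
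\end{equation}
for bounded continuous $f$ and $g$. The law $F$ of $\lambda$ has compact support, mass $(1-1/\gamma)_+$ at zero, and no other atom \cite{sc}. For $\gamma\ne1$, the conditional law of $t$ has a positive density with respect to $H$. At $\lambda>0$ this density is $\gamma\lambda t/|t\{1-\gamma-\gamma\lambda m_F(\lambda)\}-\lambda|^2$, where $m_F$ is the continuous boundary value of the Stieltjes transform of $F$.

Let $\av g=\av g_\lambda=\E\{g(t)\mid\lambda\}$, and define the following functions of $\lambda$:
\begin{equation}\label{eq:coef}
\begin{gathered}
A=\av\psi,\qquad B=\av\chi,\qquad N=\av t+m(\av{\psi^2}-A^2),\\
K=m(\av{\psi\chi}-AB)/N,\qquad L=B-KA,\qquad s=A^2/N.
\end{gathered}
\end{equation}
All are bounded, and $A,N,s$ are bounded away from zero. Lemma \ref{lem:channel} shows that, given $S$, the problem behaves like
\begin{equation}\label{eq:channel}
z\sim N_p\big(A(S)\theta,\,N(S)\big),\qquad b=L(S)\theta+K(S)z+\text{independent noise}.
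\end{equation}

\subsection{Estimation of mean vector}

A \emph{working model} consists of a finitely supported distribution $G'$ of positive variance, step functions $A'>0$, $N'>0$, $K'$, $L'$ on $[0,\infty)$, and a number $\tau\in(0,1/2)$. It is specified by finitely many rational numbers. Primes on these symbols always refer to a working model, and $s'=A'^2/N'$.

The working model postulates that $\theta$ is a random permutation of the quantiles of $G'$ at the levels $j/(p+1)$, and that $z\sim N_p(A'(S)\theta,N'(S))$. For $u\in[0,\tau]$, add an independent $N_p(0,\frac u{1-u}N'(S))$ vector to $z$, and compute the posterior mean of $\theta$ from the sum. Let $\bar\theta$ be its average over the added noise and over uniform $u$. This averaging protects the estimator against small errors in the model.

\subsection{Selection of the discriminant rule}

Following \eqref{eq:channel}, a working model assigns $x^{new}$ to group 1 when
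\begin{equation}\label{eq:score}
x^\top\{L'(S)\bar\theta+K'(S)z\}>0 .
\end{equation}
Enumerate the working models once and for all. Hold out $\lceil\sqrt n\rceil$ observations from each group, and build the first $n$ rules \eqref{eq:score} from the other observations. Each held-out observation is treated in turn as $x^{new}$. We denote by $\hat\delta$ the rule with the fewest held-out errors. It uses no knowledge of $G$, $H$, $\psi$, $\kappa$ or $\gamma$.

\section{Asymptotic results}\label{sec:asymp}

Consider a scalar $\theta_0\sim G$ observed as $Y=\sqrt r\,\theta_0+N(0,1)$. Let $I_G(r)$ be the mutual information, and put
\[
M(r)=\E\Var(\theta_0\mid Y),\qquad \zeta(r)=1/M(r)-r .
\]
We have $dI_G/dr=M/2$ and $dM/dr=-\E\Var(\theta_0\mid Y)^2$; see \eqref{eq:immse} below. Hence $\zeta$ is nondecreasing, and strictly increasing unless $G$ is Gaussian. Comparison with the best linear estimator gives $\zeta\ge1/\Var(G)\ge1/m$. Define
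\begin{align}
\Psi(r)&=I_G(r)+\tfrac12\E\log\{1+(s-r)M(r)\},\qquad \cI_G(s)=\min_{r>0}\Psi(r),\label{eq:Psi}\\
V(\zeta)^2&=4\gamma\,\E\Big[\lambda\Big\{mB^2+K^2N-\frac{L^2}{s+\zeta}\Big\}\Big],\qquad
\cR(\zeta)=\Big(\E\frac1{s+\zeta}\Big)^{-1}-\zeta .\label{eq:V}
\end{align}
The function $V$ is nondecreasing, and direct algebra gives
\begin{equation}\label{eq:Vgauss}
V(1/m)^2=4\gamma\,\E\frac{\lambda\, m^2\av{\psi\chi}^2}{\av{m\psi^2+t}}>0 .
\end{equation}
Since
\begin{equation}\label{eq:dPsi}
\frac{d\Psi}{dr}=\frac12\,\frac{d\zeta}{dr}\Big\{\E\frac1{s+\zeta(r)}-\frac1{r+\zeta(r)}\Big\},
\end{equation}
the minimum in \eqref{eq:Psi} is attained between the essential infimum and supremum of $s$. Our last assumption excludes points of phase transition.
\begin{enumerate}
\item[(A3)] All minimizers $r$ of $\Psi$ give the same value $\zeta_*=\zeta(r)$.
\end{enumerate}
If $\psi$ is replaced by $c\psi$, then (A3) fails for at most countably many $c>0$. Indeed, $s=s_c$ is strictly increasing in $c$. For $c_1<c_2$, the difference $\Psi_{c_2}-\Psi_{c_1}=\frac12\E\log\{(s_{c_2}+\zeta)/(s_{c_1}+\zeta)\}$ is strictly decreasing in $\zeta$. So every optimal $\zeta$ for $c_2$ is at least every optimal $\zeta$ for $c_1$, and the exceptional values of $c$ give disjoint open intervals.

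\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}.
\begin{enumerate}
\item[(i)] Every sequence of classifiers, even one that knows $T$, $\psi$, the law of $\theta$ and the midpoint, has error rate at least $\Phi(-V(\zeta_*)/2)-o(1)$.
\item[(ii)] The error rate of $\hat\delta$ converges to $\Phi(-V(\zeta_*)/2)$.
\end{enumerate}
\end{theorem}

\begin{proof}See Appendices \ref{app:lem} and \ref{app:main}.\end{proof}

The rule $\hat\delta$ is invariant under permutations of the features. Hence (ii) also holds for each nonrandom sequence $\theta$ whose empirical distribution converges to $G$ in $W_2$.

We next compare with existing methods. A \emph{two-stage rule} has the score
\[
\eta(\hat\Omega^{1/2}z)^\top\,\hat\Omega^{1/2}x .
\]
Here $\eta:\mathbb R^p\to\mathbb R^p$ is any measurable map. It may be the identity, thresholding, or the $f$- or $g$-modeling estimator used in the rules NPEB1 and NPMLE1 of \cite{kim}. The matrix $\hat\Omega$ is an orthogonally equivariant, possibly randomized, function of the within-group residuals, with eigenvalues in a fixed compact subset of $(0,\infty)$. Examples are linear shrinkage, nonlinear shrinkage and Lam's estimator, with eigenvalues truncated if necessary and uniformly random bases in repeated eigenspaces.

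\begin{theorem}\label{thm:gap}
Assume {\rm(A1)--(A3)}, and let $\zeta_{\rm two}=\zeta(\cR(1/m))$.
\begin{enumerate}
\item[(i)] Classifiers that are invariant under translations and orthogonal maps of the feature space have error rate at least $\Phi(-V(1/m)/2)-o(1)$.
\item[(ii)] Two-stage rules have error rate at least $\Phi(-V(\zeta_{\rm two})/2)-o(1)$.
\item[(iii)] If $G$ is not Gaussian, $s$ is not almost surely constant, and $\E\lambda L^2>0$, then
\[
V(1/m)<V(\zeta_{\rm two})<V(\zeta_*).
\]
\end{enumerate}
\end{theorem}

Direct computation of $\bar\theta$ takes exponential time. It can often be replaced by vector approximate message passing (VAMP) \cite{vamp}, which alternates between a spectral filter and coordinatewise Bayes shrinkage.

\begin{theorem}\label{thm:fast}
Assume {\rm(A1)} and {\rm(A2)}. Suppose that $G$ has bounded support and that $r=\cR(\zeta(r))$ has exactly one solution. Then {\rm(A3)} holds. Moreover, Theorem \ref{thm:main}(ii) remains true when each working model specifies a number of VAMP iterations and $\bar\theta$ is their output. With working models listed by size, this rule needs polynomially many arithmetic operations, eigendecompositions and one dimensional integrals.
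\end{theorem}

\begin{proof}[Proofs of Theorems \ref{thm:gap} and \ref{thm:fast}]See Appendix \ref{app:rest}.\end{proof}

\section{Examples}\label{sec:ex}

For $\psi(t)=t^\alpha$ with $0\le\alpha\le1$, the function $\psi$ is nondecreasing and $\chi$ is nonincreasing. Hence $K\le0$ and $L\ge B>0$, so the last condition in Theorem \ref{thm:gap}(iii) holds.

\begin{itemize}
\item \textit{Structure after decorrelation:} Let $\psi(t)=t^{1/2}$ and $\varrho=\av{t^{1/2}}^2/\av t\le1$. Then
\[
s=\frac{\varrho}{1+m(1-\varrho)} .
\]
If $H$ is a point mass, then $s=1$ and $V(\zeta_*)^2=4\gamma\{m-M(1)\}$. This corresponds to the exact decorrelation assumed in the theory of \cite{kim}. For any other $H$ and $\gamma\ne1$, we have $\varrho<1$. The term $m(1-\varrho)$ is signal that imperfect decorrelation has turned into Gaussian noise. The signal-to-noise ratio $ms$ therefore stays below $\varrho/(1-\varrho)$, however strong the signals are.

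Suppose, for instance, that $H$ has two atoms, $\gamma<1$, and $F$ has connected support. If $s$ were constant, the conditional probability of one atom would solve a fixed quadratic equation. Being continuous in $\lambda$, it would be constant. This is impossible, since $\E(S\mid\Sigma)=\Sigma$ in \eqref{eq:LP} gives ${\rm Cov}(\lambda,t)=\Var(t)>0$. Thus two-stage rules are strictly suboptimal for every non-Gaussian $G$ satisfying (A3).

\item \textit{Structure before decorrelation:} Let $\psi=1$. Then $N=\av t$, $K=0$, $L=\av{1/t}$ and $s=1/\av t$. The optimal score uses the covariance shrinker $\av t$ to estimate the mean, and the precision shrinker $\av{1/t}$ to weight it. These are not inverses of each other. Since ${\rm Cov}(\lambda,t)=\Var(t)$, the gap in Theorem \ref{thm:gap} is strict whenever $H$ is not a point mass and $G$ is not Gaussian.
\end{itemize}

\section{Concluding Remarks}\label{sec:conc}

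Under (A1)--(A3), one combination of covariance and mean shrinkage is asymptotically at least as good as every classifier. The effect of decorrelation on the structure of the mean is described by \eqref{eq:coef} and \eqref{eq:channel}. Apart from its second moment, $G$ affects the optimal error only through the number $\zeta_*$.

Our results are asymptotic and concern balanced groups. We have not studied rates of convergence or numerical performance. Assumption (A1) describes covariance matrices without structure in the feature coordinates, so it does not cover sparse graphical models. We also do not know whether the optimum can be attained in polynomial time when the equation in Theorem \ref{thm:fast} has several solutions.

\appendix

\section{Lemmas for Theorem 1}\label{app:lem}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $|v|_W^2=v^\top Wv$. Constants $C$ do not depend on $p$ or on the accuracy $\varepsilon$ of a working model. Estimators may be randomized. Conditioning on $|\theta|^2\le(m+1)p$ preserves (A2) and changes error rates by $o(1)$, so we assume $|\theta|^2\le Cp$.

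We use three standard facts. The first is the variational inequality $\E_P Z\le\KL(P\|Q)+\log\E_Qe^Z$. If $Z$ is centered and sub-Gaussian under $Q$ with variance proxy $v$, it gives
\begin{equation}\label{eq:DV}
\E_P|Z|\le C\{v(1+\KL(P\|Q))\}^{1/2}.
\end{equation}
Second, if $w$ is standard normal and independent of $(Z_1,Z_2)$, convexity gives
\begin{equation}\label{eq:smooth}
\KL\big({\rm law}(Z_1+\sqrt c\,w)\,\|\,{\rm law}(Z_2+\sqrt c\,w)\big)\le\E|Z_1-Z_2|^2/(2c).
\end{equation}
Third, let $I(J)$ be the mutual information between $\theta$ and $J^{1/2}\theta+w$, and let $\mathsf C$ be the posterior covariance matrix. The derivatives in a symmetric direction $\Delta$ are \cite{payaro}
\begin{equation}\label{eq:immse}
\partial_\Delta I=\tfrac12\E\tr(\Delta\mathsf C),\qquad \partial_\Delta^2I=-\tfrac12\E\tr(\Delta\mathsf C\Delta\mathsf C).
\end{equation}

Both parts of Theorem \ref{thm:main} reduce to the following experiment. We observe $z$ and a $d\times p$ matrix $X$, where $p/d\to\gamma$. Given the parameters and the label $\ell=\pm1$, the rows of $X$ are independent of each other and of $z$, and are normal with covariance $\Sigma$. They are centered, except that the last row $x^\top$ has $\E x=\ell\Sigma\beta/2$. Here $\beta=(2\sqrt\gamma+o(1))\,b/\sqrt p$. Put $S=X^\top X/d$. Let $P_0$ be the law under which $x$ is also centered. Under $P_0$, \eqref{eq:LP} applies, $\E_0\|S\|\le C$, and $\|S\|\le C$ with probability tending to one.

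The first lemma turns classification into estimation.

\begin{lemma}\label{lem:reduce}
(a) For $\tilde b=\tilde b(S,z)$, the score $x^\top\tilde b$ has error rate $\E_0\Phi\{-\beta^\top S\tilde b/(2|\tilde b|_S)\}+o(1)$, where $0/0=0$.

(b) Suppose that $\beta^\top S\tilde b\le V+o_P(1)$ under $P_0$ for every sequence of estimators $\tilde b(S,z)$ with $|\tilde b|_S\le1$. Then every classifier has error rate at least $\Phi(-V/2)-o(1)$.

The lemma also holds if $z$ includes further data that are independent of $(X,\ell)$ given $(\Sigma,\theta)$.
\end{lemma}

\begin{proof}
The law with label $\ell$ has density $\exp(\ell\beta^\top x/2-|\beta|_\Sigma^2/8)$ with respect to $P_0$. Under $P_0$, write $X=RX_0$, where $X_0$ is distributed as $X$ and $R$ is an independent Haar matrix. Write the last row of $R$ as $g^\top/|g|$ with $g\sim N_d(0,I)$. Put $v=X_0\beta/\sqrt d$ if $\|S\|\le C$ and $v=0$ otherwise, so that $v$ is bounded.

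We have $|g|^2/d\to1$ and $|\beta|_S^2/|\beta|_\Sigma^2\to1$ in probability. Hence the ratio of the above density to
\[
\mathcal L(v)=\exp(\ell v^\top g/2-|v|^2/8)
\]
tends to one in probability. Both densities have mean one, and $\mathcal L(v)$ is bounded in $L^2$, so their difference tends to zero in $L^1$. We may therefore assume that $(\Sigma,\theta,z,X_0)$ has its $P_0$-law, that $g\sim N_d(\ell v/2,I)$ given these variables, and that the rest of $R$ is drawn from its $P_0$-law given $g$. Since $x^\top\tilde b$ has the sign of $g^\top X_0\tilde b$, part (a) follows.

For (b), we reveal a little side information, as in \cite{montanari}. Give the classifier $z$, $X_0$, $g$ and $Y=\sqrt u\,v+w$, where $w$ is standard normal. Let $\hat v$ and $\mathsf C$ be the mean and covariance of $v$ given $(z,X_0,Y)$. By \eqref{eq:immse}, $\frac d{du}\E\tr\mathsf C=-\E|\mathsf C|^2$. So for any fixed $u_0\ge1$, some $u\le u_0$ has $\E|\mathsf C|^2\le C/u_0$.

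Let $v_1,v_2$ be independent posterior draws. As a function of $g$, the posterior average of $\mathcal L(v)$ has squared $L^2$ distance from $\mathcal L(\hat v)$ equal to the posterior average of
\[
e^{v_1^\top v_2/4}-2e^{v_1^\top\hat v/4}+e^{|\hat v|^2/4}.
\]
Both inner products have posterior mean $|\hat v|^2$ and posterior variance at most $C|\mathsf C|$. Thus, at a cost $Cu_0^{-1/8}$ in total variation, we may take $g\sim N_d(\ell\hat v/2,I)$. The error rate is then at least $\E\Phi(-|\hat v|/2)\ge\Phi(-\E|\hat v|/2)$.

Finally, $\E|\hat v|=\E\,v^\top\hat v/|\hat v|$, and $\hat v/|\hat v|=X_0\tilde b/\sqrt d$ for some $\tilde b$ with $|\tilde b|_S\le1$. Replace $Y$ by the pure noise $w$. Then $\tilde b$ is a randomized estimator based on $(S,z)$, by sufficiency of $S$, so the hypothesis applies. The original law has an $L^2$-bounded density with respect to this one, because $u|v|^2$ is bounded. Hence $\limsup\E|\hat v|\le V$. Let $u_0\to\infty$.
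\end{proof}

From now on we work under $P_0$. Write $S=U\Lambda U^\top$ with $\lambda_1\le\dots\le\lambda_p$, where $U$ is uniform among the possible eigenbases, and put $\Sigma^\circ=U^\top\Sigma U$. By rotation invariance, $U$ is Haar, and $U$, $\theta$ and $(\Lambda,\Sigma^\circ)$ are independent. By Bayes' formula, the law $\pi$ of $\Sigma^\circ$ given $\Lambda$ has density proportional to
\begin{equation}\label{eq:post}
\exp\Big(-\frac d2\sum_i\lambda_i\omega_{ii}\Big),\qquad \omega=(\Sigma^\circ)^{-1},
\end{equation}
with respect to the law of $OTO^\top$.

The next lemma localizes \eqref{eq:LP}. Sharper results hold under regularity conditions on the spectrum \cite{linpan}, which we do not impose.

\begin{lemma}\label{lem:diag}
Let $f$ be continuous and $f_{ij}=f(\Sigma^\circ)_{ij}$, with indices taken modulo $p$. Put $\Delta(k)=p^{-1}\sum_i\E(f_{i+k,i+k}-f_{ii})^2$. Then $\Delta(k)^2\le C/\log\{p/(2k)\}$ for $1\le k<p/2$. Moreover, if $\lambda(u)$ is the quantile function of $F$, then
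\[
\E\int_0^1\big(f_{\lceil up\rceil,\lceil up\rceil}-\av f_{\lambda(u)}\big)^2\,du\to0 .
\]
\end{lemma}

\begin{proof}
Let $\partial$ denote differentiation along conjugation by rotations in the $(i,j)$ plane. Then $\partial f_{ij}=f_{jj}-f_{ii}$ and $\partial f_{ii}=-\partial f_{jj}=2f_{ij}$. Integrating $\partial\{f_{ij}(f_{jj}-f_{ii})\}$ by parts against \eqref{eq:post} gives
\[
\E_\pi(f_{jj}-f_{ii})^2=4\E_\pi f_{ij}^2+d(\lambda_i-\lambda_j)\,\E_\pi\{\omega_{ij}f_{ij}(f_{jj}-f_{ii})\}.
\]
Let $q_{ij}=\E_\pi(f_{ij}^2+\omega_{ij}^2)$, so that $\sum_{ij}q_{ij}\le Cp$. The left side is bounded, so it is at most $C\{(1+p|\lambda_i-\lambda_j|)q_{ij}\}^{1/2}$. Also $\sum_i|\lambda_{i+h}-\lambda_i|\le2h\|S\|$. The Cauchy--Schwarz inequality now gives $\Delta(h)^2\le Chp^{-1}\sum_i\E q_{i,i+h}$, and hence $\sum_{1\le h<p}\Delta(h)^2/h\le C$. By the triangle inequality, $\Delta(k)^2\le8\Delta(h)^2+8\Delta(h+k)^2$. Divide by $h$ and sum over $k\le h\le p/2$ to obtain the first claim.

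The integral of $f_{\lceil up\rceil,\lceil up\rceil}$ over $[0,a]$ converges in probability to that of $\av f_{\lambda(u)}$. For $a\ge(1-1/\gamma)_+$ this follows from \eqref{eq:LP}. For smaller $a$ it follows because the null eigenvectors are exchangeable. Now average both functions over $J$ equal subintervals of $[0,1]$. The difference of the averaged functions tends to zero in mean square. By the first claim, averaging changes the first function by at most $C(\log J)^{-1/2}+o(1)$ in mean square. The change in the second also vanishes as $J\to\infty$.
\end{proof}

Let $N_2=1+m(\av{\chi^2}-B^2)-K^2N$. By the Cauchy--Schwarz inequality, $N_2\ge1$. Fix $C_0$ larger than twice the suprema of $A,1/A,N,1/N,|K|,|L|,N_2$. For $\varepsilon\le1$, call a working model \emph{$\varepsilon$-accurate} if its corresponding functions are bounded by $C_0$, are within $\varepsilon$ of $A,N,K,L$ in $L^1(F)$, and $W_2(G,G')\le\varepsilon$. Such models exist for every $\varepsilon>0$.

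For such a model, put $B'=L'+K'A'$, and choose a step function $N_2'\in[1,C_0]$ within $\varepsilon$ of $N_2$ in $L^1(F)$. Let $\theta'$ be the quantile vector of $G'$, arranged in the same order as $\theta$ with ties broken at random. It follows the working prior, and $\E|\theta-\theta'|^2\le\varepsilon^2p+o(p)$. Finally, let $b^\sharp=b+\xi_2$, where $\xi_2$ is an independent standard normal vector.

\begin{lemma}\label{lem:channel}
Fix an $\varepsilon$-accurate working model. Let $P$ be the law of $(\Lambda,U,\theta,z,b^\sharp)$. Let $Q$ have the same marginal for $(\Lambda,U,\theta)$, with
\[
z=A'(S)\theta+N'(S)^{1/2}w_1,\qquad b^\sharp=L'(S)\theta+K'(S)z+N_2'(S)^{1/2}w_2
\]
for independent standard normal vectors $w_1,w_2$. Then $\KL(P\|Q)\le C\varepsilon p+o(p)$. The same bound holds with $\theta'$ in place of $\theta$ in the definitions of $P$ and $Q$.
\end{lemma}

\begin{proof}
We first show that mixing eigenvectors with nearly equal eigenvalues loses little information. We then show that the mixed law is nearly Gaussian.

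Condition on $\Lambda$. Put $\vartheta=U^\top\theta$, which has a uniform direction and is independent of $\Sigma^\circ$. Consider the $p\times2$ matrix
\[
Z=U^\top(z,b^\sharp)=\big(\psi(\Sigma^\circ)\vartheta+(\Sigma^\circ)^{1/2}U^\top\xi,\ \chi(\Sigma^\circ)\vartheta+U^\top\xi_2\big).
\]
Under either law, the conditional distribution of $Z$ depends on $(U,\theta)$ only through $\vartheta$. So we may regard $P$ and $Q$ as laws of $(\vartheta,Z)$. Under $Q$, the rows of $Z$ are conditionally independent and normal, with means $(A',B')(\lambda_i)\,\vartheta_i$ and covariances $\Gamma(\lambda_i)$, where
\[
\Gamma=\begin{pmatrix}N'&K'N'\\K'N'&K'^2N'+N_2'\end{pmatrix}.
\]
Choose $c\in(0,1/\kappa]$, depending only on $C_0$ and $\kappa$, such that $\Gamma\succeq2cI$.

\textit{Step 1.} Fix $k\ge3$ and cut the indices into consecutive blocks of size $k$. Call a block good if its eigenvalues span at most $k^2/p$ and lie in an interval on which all the step functions are constant. At most $p\|S\|/k+O(k)$ indices lie outside good blocks. Let $R$ act by independent Haar matrices on the good blocks and by the identity elsewhere.

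Let $P^R$ be the law of $(R\vartheta,RZ)$ for fixed $R$, and let $\bar P=\E_RP^R$. The law $Q$ is invariant under $R$. Also, $P^R$ is obtained from $P$ by replacing $\pi$ with the law $\pi^R$ of $R\Sigma^\circ R^\top$. Since $\bar P$ minimizes $\E_R\KL(P^R\|\cdot)$, data processing gives
\[
\KL(P\|Q)=\E_R\KL(P^R\|\bar P)+\KL(\bar P\|Q)\le\E_R\KL(\pi^R\|\pi)+\KL(\bar P\|Q).
\]
The laws $\pi^R$ and $\pi$ have the same normalizing constant. With bars denoting block averages, \eqref{eq:post} yields
\[
\E_R\KL(\pi^R\|\pi)=\frac d2\sum_{i\text{ in good blocks}}(\lambda_i-\bar\lambda)\,\E_\pi(\bar\omega-\omega_{ii})\le Ck^2\sum_i\E_\pi|\omega_{ii}-\bar\omega| .
\]
By the first claim of Lemma \ref{lem:diag} with $f(t)=1/t$, this has expectation $o(p)$.

\textit{Step 2.} Split off independent noise of variance $c$, writing $Z=Z_0+\sqrt c\,\Xi$ with $\Xi$ standard normal. Put $E=Z_0-(A'(\Lambda)\vartheta,B'(\Lambda)\vartheta)$. For a good block $\mathfrak b$, let $k\mathcal G_{\mathfrak b}$ be the Gram matrix of the $k\times3$ matrix $(\vartheta,E)_{\mathfrak b}$. Let $\mathcal G^\circ_{\mathfrak b}={\rm diag}(m,\Gamma-cI)$, with $\Gamma$ evaluated on that block. We claim that
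\begin{equation}\label{eq:gram}
\frac kp\,\E\sum_{\mathfrak b\text{ good}}|\mathcal G_{\mathfrak b}-\mathcal G^\circ_{\mathfrak b}|\le C(k^{-1/2}+\varepsilon)+o(1).
\end{equation}
At a cost $o(1)$, replace $\vartheta$ by a $N_p(0,mI)$ vector with the same direction. Given $(\Lambda,\Sigma^\circ)$, each entry of $k\mathcal G_{\mathfrak b}$ is then a Gaussian quadratic form of bounded norm and rank at most $2k$. Its variance is $O(k)$. Its mean is $\sum_{i\in\mathfrak b}f(\Sigma^\circ)_{ii}$, where $f$ is the corresponding entry of
\[
m\,(1,\psi-A',\chi-B')^\top(1,\psi-A',\chi-B')+{\rm diag}(0,\,t-c,\,1-c).
\]
By Lemma \ref{lem:diag}, we may replace the diagonal entries for $t,\psi,\chi,\psi^2,\psi\chi,\chi^2$ by their conditional means $\av\cdot$, at an average cost $o(1)$. By \eqref{eq:coef}, the resulting matrix is within $C\varepsilon$ of ${\rm diag}(m,\Gamma-cI)$ in $L^1(F)$. This proves \eqref{eq:gram}.

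\textit{Step 3.} For each good block, take an independent $k\times3$ standard normal matrix $Y_{\mathfrak b}$, with Gram--Schmidt orthonormalization $O_{\mathfrak b}$. Let $T_{\mathfrak b}$ and $T^\circ_{\mathfrak b}$ be the upper triangular Cholesky factors of $\mathcal G_{\mathfrak b}$ and $\mathcal G^\circ_{\mathfrak b}$. The randomly rotated blocks of $(\vartheta,E)$ can be realized jointly as $\sqrt k\,O_{\mathfrak b}T_{\mathfrak b}$. Their first columns involve only the first columns of the $Y_{\mathfrak b}$. So the last two columns of $Y_{\mathfrak b}T^\circ_{\mathfrak b}$ are independent of $R\vartheta$, and have independent $N(0,\Gamma-cI)$ rows. Outside the good blocks, use fresh normal rows.

This couples $\bar P$ and $Q$, before the noise $\sqrt c\,\Xi$ is added, with the same first component. We have $\E|\sqrt kO_{\mathfrak b}-Y_{\mathfrak b}|^2\le C$. We also have $|T_{\mathfrak b}-T^\circ_{\mathfrak b}|^2\le C|\mathcal G_{\mathfrak b}-\mathcal G^\circ_{\mathfrak b}|$, because $\mathcal G^\circ_{\mathfrak b}$ stays in a compact set of positive definite matrices. Each index outside the good blocks costs at most $C$ in mean square. Hence \eqref{eq:smooth} and \eqref{eq:gram} give
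\[
\E\KL(\bar P\|Q)\le Cp(k^{-1/2}+\varepsilon)+o(p).
\]
Letting $k\to\infty$ after $p\to\infty$ proves the first assertion.

For the second, condition on both $\theta$ and $\theta'$. Recentering the Gaussian law $Q$ at $\theta'$ changes the divergence by at most $C(\sqrt p\,|\theta-\theta'|+|\theta-\theta'|^2)$. Forgetting $\theta$ can only decrease it.
\end{proof}

The last two lemmas concern the linear model
\begin{equation}\label{eq:lin}
y=D^{1/2}U^\top\theta+w .
\end{equation}
Here $D$ is nonrandom, diagonal, positive and bounded, $U$ is an observed Haar matrix, $w$ is standard normal, and $\theta$ is as in (A2) with $|\theta|^2\le Cp$. Let $I_p(D)=p^{-1}I(\theta;y\mid U)$. For a bounded diagonal $W\succeq0$, write ${\rm loss}(\tilde\theta)=p^{-1}|U^\top(\theta-\tilde\theta)|_W^2$.

\begin{lemma}\label{lem:stable}
Let $Q$ be the law of $(U,\theta,y)$ in \eqref{eq:lin}. Let $P$ have the same marginal for $(U,\theta)$, and suppose that $\KL(P\|Q)\le\varepsilon p$. Fix $\tau\in(0,1)$. Each of the following is at most $C(\sqrt\varepsilon+\varepsilon)/\tau+o(1)$, uniformly in bounded $D$ and $W$:
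\begin{enumerate}
\item[(a)] $\E_P\big[\frac2\tau\{I_p(D+\tau W)-I_p(D)\}-{\rm loss}(\tilde\theta)\big]_+$, for every estimator $\tilde\theta(U,y)$;
\item[(b)] $\E_P\,{\rm loss}(\bar\theta)-\frac2\tau\{I_p(D)-I_p(D-\tau W)\}$, provided $D\succ\tau W$.
\end{enumerate}
In (b), $\bar\theta$ is the $Q$-posterior mean after adding noise that lowers $D$ to $D-uW$, averaged over that noise and over $u\in[0,\tau]$. In (a), $y$ may consist of several observations of the form \eqref{eq:lin}, with $D$ the sum of their diagonal matrices.
\end{lemma}

\begin{proof}
Let $\Pi$ be the law of $\theta$. The information density of $Q$ is
\[
\imath_D=-\log\int\exp\big\{-\tfrac12|U^\top(\theta-v)|_D^2-w^\top D^{1/2}U^\top(\theta-v)\big\}\,\Pi(dv),
\]
where $w=y-D^{1/2}U^\top\theta$. It is $C\sqrt p$-Lipschitz in $w$. So \eqref{eq:DV} applies to $\imath_D-j(U,\theta)$ with variance proxy $Cp$, where $j=\E_Q(\imath_D\mid U,\theta)$.

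The function $j$ is $Cp$-Lipschitz in $U$ and is unchanged when a column of $U$ changes sign. Concentration of Haar measure gives $\Var_Uj\le Cp$. The function $\E_Uj$ is symmetric and $C\sqrt p$-Lipschitz in $\theta$, so by (A2) it is within $o(p)$ of its mean in $L^1$. Thus
\begin{equation}\label{eq:conc}
\E_P|\imath_D-pI_p(D)|\le Cp\sqrt\varepsilon+o(p).
\end{equation}
The same argument applies to several stacked observations.

(a) Under both laws, add the observation $y_+=\sqrt\tau W^{1/2}U^\top\theta+w_+$ with fresh noise. This does not change the divergence. Let $q$ be the $Q$-density of $y_+$ given $(U,y)$, and let $\tilde q$ be the density of $N(\sqrt\tau W^{1/2}U^\top\tilde\theta,I)$. Then
\[
\imath_{D+\tau W}-\imath_D=\log\frac{\tilde q(y_+)}{q(y_+)}+\frac{\tau p}2\,{\rm loss}(\tilde\theta)+\sqrt\tau\,w_+^\top W^{1/2}U^\top(\theta-\tilde\theta).
\]
Since $\E_Q(\tilde q/q)=1$, the variational inequality gives $\E_P(\log\tilde q/q)_+\le\varepsilon p+\log2$. The difference quotient in (a) is bounded, so only the event ${\rm loss}(\tilde\theta)\le C$ matters. On this event the last term is $O(\sqrt p)$ in $L^1$. Now apply \eqref{eq:conc}.

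(b) Under $Q$, realize $y$ as the sufficient statistic of an observation with matrix $D-\tau W$ and a path $dY_u=W^{1/2}U^\top\theta\,du+d\mathsf B_u$ on $[0,\tau]$, where $\mathsf B$ is a Brownian motion. The conditional law of these data given $(U,y)$ does not involve $\theta$. Use it to extend $P$, which again does not change the divergence. Let $\hat\theta_u$ be the $Q$-posterior mean at time $u$. As in \cite{duncan}, It\^o's formula gives
\[
\imath_D-\imath_{D-\tau W}=\frac p2\int_0^\tau{\rm loss}(\hat\theta_u)\,du+\int_0^\tau(\theta-\hat\theta_u)^\top UW^{1/2}\,d\mathsf B_u .
\]
This holds almost surely under $Q$, and hence under $P$. The stochastic integral has quadratic variation at most $Cp$, so it is sub-Gaussian under $Q$ and \eqref{eq:DV} applies. The claim follows from \eqref{eq:conc} and convexity of the loss.
\end{proof}

\begin{lemma}\label{lem:mi}
Suppose that the empirical distribution of the diagonal of $D$ converges to the law of a variable $s$ taking values in a compact subset of $(0,\infty)$. Then $I_p(D)\to\cI_G(s)$. For values of $s$ in a fixed such set, the limit is jointly continuous in $G$ under $W_2$ and in $s$ under $L^1$.
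\end{lemma}

\begin{proof}
Consider two inputs in $\mathbb R^p$ with second moments at most $Cp$. By \cite{pw}, their entropies after adding standard normal noise differ by at most $C\sqrt p$ times their $W_2$ distance. With $p=1$, this shows that $I_G$ is continuous in $G$. By concavity, so is $M$, locally uniformly in $r>0$. This proves the continuity of $\cI_G(s)$.

With general $p$, the same bound and coupling by ranks reduce the lemma to i.i.d.\ coordinates with $G$ finitely supported. By \eqref{eq:immse}, $|I_p(D)-I_p(\tilde D)|\le Cp^{-1}\sum_i|D_{ii}-\tilde D_{ii}|$. So we may also assume that $D$ takes values $s_1,\dots,s_k$ on blocks of sizes $p_a$, where $p_a/p\to\nu_a>0$. As functions of $s\in(0,\infty)^k$, the $I_p$ are concave and uniformly Lipschitz. Let $I$ be a subsequential limit. Clearly $I(r,\dots,r)=I_G(r)$.

\textit{Step 1: the gradient of $I$.} Let $\mathsf C$ be the posterior covariance of $U^\top\theta$, and let $c_a$ be the average of its diagonal over block $a$. At a point where $I$ is differentiable, $\E c_a\to e_a:=2\partial_aI/\nu_a$. Also $e_a\ge M(\max_as_a)>0$. Apply Lemma \ref{lem:stable}(a) to the posterior mean, with $P=Q$ and $W$ the indicator of block $a$, and let $\tau\to0$. The loss has asymptotically no mass below its limiting mean, so it converges in $L^1$. Taking conditional expectations, $c_a\to e_a$ in $L^1$.

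Take $i$ in block $a$ and $j$ in block $b$, with $s_a\ne s_b$. Conjugate $D$ by a rotation in the $(i,j)$ plane. Since $U$ is Haar, the mutual information does not depend on the angle. Setting its second derivative to zero in \eqref{eq:immse} gives
\[
\E(\mathsf C_{ii}-\mathsf C_{jj})=(s_b-s_a)\,\E(\mathsf C_{ii}\mathsf C_{jj}+\mathsf C_{ij}^2).
\]
We average this over $i$ and $j$. The quantity $\E|\mathsf C|^2/p$ is $-2$ times the second derivative of $I_p$ in the direction $(1,\dots,1)$, so its integral over any bounded set is bounded. Along a further subsequence, $\E|\mathsf C|^2/p^2\to0$ for almost every $s$. Hence $e_a-e_b=(s_b-s_a)e_ae_b$. In other words, for almost every $s$, the number $1/e_a-s_a$ does not depend on $a$.

\textit{Step 2: a differential equation.} For $\sigma\in(0,\infty)^k$, put $f(u,r)=I(r+u\sigma_1,\dots,r+u\sigma_k)$. Define $h(u,E)$ for $u\ge0$ and $E>0$ by eliminating $q>-u\min_a\sigma_a$ from
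\[
E=\sum_a\frac{\nu_a}{q+u\sigma_a},\qquad h=\sum_a\frac{\nu_a\sigma_a}{q+u\sigma_a}.
\]
By Step 1 and Fubini's theorem, for almost every $\sigma$,
\begin{equation}\label{eq:HJ}
2\partial_uf=h(u,2\partial_rf)\ \text{ almost everywhere},\qquad f(0,r)=I_G(r).
\end{equation}
The function $h$ is smooth, and $\partial_uh$ is bounded for bounded $E$. The derivative $\partial_Eh$ is the average of the $\sigma_a$ with weights proportional to $\nu_a(q+u\sigma_a)^{-2}$. It lies in $[0,\bar\sigma]$, where $\bar\sigma=\max_a\sigma_a$. It is nondecreasing in $q$, so $h$ is concave in $E$.

Let $g(u,r)$ be $\cI_G$ evaluated at the variable equal to $r+u\sigma_a$ with probability $\nu_a$. By \eqref{eq:Psi}, $g$ is an attained minimum of functions of the form ${\rm const}+\frac12\sum_a\nu_a\log(r+u\sigma_a+\zeta)$ with $\zeta\ge1/m$. Each is concave and solves the equation in \eqref{eq:HJ}. By \eqref{eq:dPsi}, $g(0,r)=I_G(r)$. So $g$ is also a concave Lipschitz solution of \eqref{eq:HJ}.

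The gradient of a concave function is continuous on the set where it exists, and $\partial_rf$ and $\partial_rg$ are locally bounded away from zero. Hence both functions satisfy the equation wherever they are differentiable.

\textit{Step 3: uniqueness.} Let $f^\eta$ be the average of $f$ against a smooth kernel on $(u,r)+[0,\eta]^2$. Jensen's inequality gives $2\partial_uf^\eta\le h(u,2\partial_rf^\eta)+C\eta$. For $\epsilon>0$, the function
\[
f^\eta-g-\epsilon\{(2-u)^{-1}+r^{-1}+r+\bar\sigma u\}
\]
attains its maximum on $[0,2)\times(0,\infty)$, because $f^\eta-g$ is bounded there. Suppose that a maximizer has $u>0$. A smooth function touches the concave function $g$ from below at that point, so $g$ is differentiable there. The first order conditions give
\[
\partial_r(f^\eta-g)\le\epsilon,\qquad \partial_u(f^\eta-g)\ge\epsilon(\bar\sigma+1/4).
\]
But the first inequality and the equation imply $\partial_u(f^\eta-g)\le\epsilon\bar\sigma+C\eta$. This is a contradiction for small $\eta$.

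So the maximum occurs at $u=0$ and is at most $C\eta$. Letting $\eta\to0$ and then $\epsilon\to0$ gives $f\le g$. The same argument gives $g\le f$. Taking $u=1$ and $r\to0$ identifies $I(\sigma)$ for almost every $\sigma$, and continuity does so for all $\sigma$.
\end{proof}

\section{Proof of Theorem 1}\label{app:main}

Put $V_0=V(\zeta_*)/(2\sqrt\gamma)>0$. For a bounded function $W\ge0$ of $\lambda$, put $e(W)=\E\{W/(s+\zeta_*)\}$. We first solve the estimation problem under $P_0$ in two steps.

\medskip\noindent\textit{Step 1: estimation of $\theta$.} By (A3) and the envelope theorem for a minimum over a compact set,
\begin{equation}\label{eq:env}
\frac d{d\tau}\cI_G(s+\tau W)\Big|_{\tau=0}=\frac{e(W)}2 .
\end{equation}
Let $W$ also be piecewise continuous. Take an $\varepsilon$-accurate working model, and apply Lemma \ref{lem:stable} conditionally on $\Lambda$, with $y=N'(\Lambda)^{-1/2}U^\top z$ and $D=s'(\Lambda)$. Lemma \ref{lem:channel} bounds the expected divergence, and Lemma \ref{lem:mi} gives the limits of the difference quotients. Let $p\to\infty$, $\varepsilon\to0$ and $\tau\to0$, in this order. Part (a) and \eqref{eq:env} give, for every sequence of estimators $\tilde\theta(S,z)$,
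\begin{equation}\label{eq:B1}
\E_0\big[e(W)-p^{-1}|\theta-\tilde\theta|^2_{W(S)}\big]_+\to0 .
\end{equation}
Part (b) shows that the posterior mean $\hat\theta=\E_0(\theta\mid S,z)$ has limiting risk at most $e(W)$. Together with \eqref{eq:B1}, this yields
\begin{equation}\label{eq:B2}
p^{-1}|\theta-\hat\theta|^2_{W(S)}\to e(W)\quad\text{in }L^1 .
\end{equation}

\medskip\noindent\textit{Step 2: from $\theta$ to $b$.} We work on the event $\|S\|\le C$, where the weight $W=\lambda L'^2$ is bounded. Put $b'=L'(S)\theta+K'(S)z$. Let $\tilde b(S,z)$ satisfy $|\tilde b|_S\le1$. Under the law $Q$ of Lemma \ref{lem:channel}, the variable $(b^\sharp-b')^\top S\tilde b$ is sub-Gaussian with bounded variance proxy. Under $P_0$, so is $\xi_2^\top S\tilde b$. Hence \eqref{eq:DV} gives
\begin{equation}\label{eq:B3}
p^{-1/2}\,\E_0\big|(b-b')^\top S\tilde b\big|\le C\sqrt\varepsilon+o(1).
\end{equation}
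Next, $|b'|_S^2$ is a quadratic form in $(U^\top\theta,U^\top\xi)$ with a bounded matrix that depends only on $(\Lambda,\Sigma^\circ)$. By concentration of such forms and \eqref{eq:LP}, $p^{-1}|b'|_S^2$ converges in probability to $\E\lambda\{m(L'+K'\psi(t))^2+K'^2t\}$. This limit is $\E\lambda(mB^2+K^2N)+O(\varepsilon)$. Therefore
\begin{equation}\label{eq:B4}
p^{-1}|b'|_S^2-e(\lambda L'^2)=V_0^2+O(\varepsilon)+o_P(1).
\end{equation}

\subsection*{Claim I: no classifier does better than $\Phi(-V(\zeta_*)/2)$}

Subtract the known midpoint. An orthogonal transformation of the training observations gives $z$ and $2n-1$ independent centered rows. With $x^{new}$ as the last row, we obtain the experiment of Lemma \ref{lem:reduce} with $d=2n$.

Let $|\tilde b|_S\le1$, and put $\tilde\theta=L'(S)^+\{V_0\sqrt p\,\tilde b-K'(S)z\}$, where $+$ denotes the pseudoinverse. By \eqref{eq:B1} with $W=\lambda L'^2$,
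\[
p^{-1}|b'-V_0\sqrt p\,\tilde b|_S^2\ge p^{-1}|\theta-\tilde\theta|_{W(S)}^2\ge e(\lambda L'^2)-o_P(1).
\]
Expanding the square and using \eqref{eq:B4} gives $p^{-1/2}b'^\top S\tilde b\le V_0+O(\varepsilon)+o_P(1)$. Now use \eqref{eq:B3} and let $\varepsilon\to0$. We obtain $\beta^\top S\tilde b\le V(\zeta_*)+o_P(1)$, and Lemma \ref{lem:reduce}(b) proves the claim.

\subsection*{Claim II: the rule $\hat\delta$ attains $\Phi(-V(\zeta_*)/2)$}

The statistics of Section \ref{sec:rule} form the experiment of Lemma \ref{lem:reduce} with $d=2n-1$. Holding out $\lceil\sqrt n\rceil$ observations per group multiplies $\theta$ by a factor tending to one and changes no limit. By Hoeffding's inequality, the error rate of $\hat\delta$ exceeds that of any of the first $n$ rules by at most $Cn^{-1/4}(\log n)^{1/2}$. So it suffices to find fixed working models whose limiting error rates are arbitrarily close to the bound.

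Apply Lemma \ref{lem:stable}(b) to the working prior, with $W=D=s'(\Lambda)$, using the second assertion of Lemma \ref{lem:channel}. The estimator there is the $\bar\theta$ of Section \ref{sec:rule}. Thus
\[
\limsup_p\,p^{-1}\E_0|\theta-\bar\theta|^2_{s'(S)}\le\frac2\tau\big\{\cI_{G'}(s')-\cI_{G'}((1-\tau)s')\big\}+\frac{C\sqrt\varepsilon}\tau .
\]
As $\varepsilon\to0$ and then $\tau\to0$, the right side tends to $e(s)$, by Lemma \ref{lem:mi} and \eqref{eq:env}. By \eqref{eq:B2}, the posterior mean has limiting risk $e(s')=e(s)+O(\varepsilon)$ under the same loss. Since $s'$ is bounded below, the Pythagorean identity shows that for each $\eta>0$ some $\eta$-accurate working model satisfies
\begin{equation}\label{eq:close}
\limsup_p\,p^{-1}\E_0|\bar\theta-\hat\theta|^2\le\eta .
\end{equation}

For this model put $\bar b=L'(S)\bar\theta+K'(S)z$ and $W=\lambda L'^2$. Then
\[
\Big(\frac{b'^\top S\bar b}{|\bar b|_S}\Big)_+^2\ge2b'^\top S\bar b-|\bar b|_S^2=|b'|_S^2-|\theta-\bar\theta|^2_{W(S)} .
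\]
By \eqref{eq:B2}, \eqref{eq:B4} and \eqref{eq:close}, the right side divided by $p$ tends to $V_0^2$ in probability, as $p\to\infty$ and then $\eta\to0$. By \eqref{eq:B3}, we may replace $b'$ by $b$ on the left. Lemma \ref{lem:reduce}(a) now proves the claim, and with it Theorem \ref{thm:main}. \qed

\section{Proofs of Theorems 2 and 3}\label{app:rest}

\subsection*{Proof of Theorem \ref{thm:gap}}

(i) Take the midpoint to be zero, and apply an independent Haar matrix $R$ to all observations. This \emph{rotated model} has parameters $(R\Sigma R^\top,R\theta)$. It satisfies (A1)--(A3) with $N(0,m)$ in place of $G$, for which $\zeta\equiv1/m$. The functions \eqref{eq:coef} are unchanged. An invariant classifier has the same error rate in both models, so Theorem \ref{thm:main}(i) applies.

We also need the following extension. If $\sqrt\rho\,R\theta+g_1$ is also observed in the rotated model, with $g_1$ standard normal, then
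\begin{equation}\label{eq:side}
\text{every classifier has error rate at least }\Phi(-V(1/m+\rho)/2)-o(1).
\end{equation}
Indeed, this observation does not change the divergence in Lemma \ref{lem:channel}, and it replaces $D$ by $D+\rho I$ in Lemma \ref{lem:stable}(a). So the proof of Claim I applies with $e(W)=\E\{W/(s+\rho+1/m)\}$.

(ii) We show that the second stage is worth no more than such an observation. In the original model, put $u=\hat\Omega^{1/2}z$ and $v=\eta(u)$. We may assume $|v|^2=p$, since a zero value can be replaced by $u$ with a random sign. Write
\[
u=c\,\theta+\sigma\sqrt p\,\omega_1,\qquad v=a_1\theta+a_2u+a_3\sqrt p\,\omega_2,\qquad r=c^2/\sigma^2,
\]
where $\theta,\omega_1,\omega_2$ are orthogonal, $|\omega_1|=|\omega_2|=1$ and $\sigma,a_3\ge0$. The pair $(\Sigma,\hat\Omega)$ is rotation invariant and independent of $\theta$, so $c=p^{-1}\tr\{\hat\Omega^{1/2}\psi(\Sigma)\}+o_P(1)$. With probability tending to one, $c$ and $\sigma$ are therefore bounded above and away from zero, and the $a_i$ are bounded.

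\textit{Step 1.} The squared distance from $\theta$ to the line through $u$ is $p/(p|\theta|^{-2}+r)$, and it is unchanged by rotation. Apply \eqref{eq:B1} in the rotated model, with $W=1$ and $S$ formed from the residuals, to a finite net of multiples of $Ru$. This gives $r\le\cR(1/m)+o_P(1)$.

\textit{Step 2.} We claim that every estimator based on $u$ alone satisfies
\begin{equation}\label{eq:scalar}
p^{-1}|\theta-\tilde\theta(u)|^2\ge M(r)-o_P(1).
\end{equation}
The noise covariance of $u$ is bounded below. So we can write $u=u_0+\sqrt{c_1}\,w$, where $c_1>0$ is fixed, $w$ is independent standard normal, and the law of $u_0$ given $\theta$ is invariant under rotations fixing $\theta$. Define $(c_0,\sigma_0)$ from $u_0$ as $(c,\sigma)$ was defined from $u$. Then $c=c_0+o_P(1)$ and $\sigma^2=\sigma_0^2+c_1+o_P(1)$.

Cut the bounded range of $(c_0,\sigma_0)$ into cells of diameter $\epsilon$. Along a subsequence, discard the cells whose probability tends to zero, and condition on one of the others, with center $(\bar c,\bar\sigma)$. The vector $\theta$ is still exchangeable with limiting distribution $G$. By invariance, $u_0$ can be coupled with a $N_p(\bar c\,\theta,\bar\sigma^2I)$ vector at mean square cost $C\epsilon^2p+o(p)$. By \eqref{eq:smooth}, Lemma \ref{lem:stable}(a) applies with scalar $D$, $W=I$ and divergence $C\epsilon^2p+o(p)$. Sum over the cells, use Lemma \ref{lem:mi}, and let $\epsilon\to0$ and then $\tau\to0$. This proves \eqref{eq:scalar}.

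Now fix $\rho>\zeta_{\rm two}-1/m$. The squared distance from $\theta$ to the span of $u$ and $v$ is
\[
p\big/\big(p|\theta|^{-2}+r+a_1^2/a_3^2\big).
\]
On the event $a_1^2>\rho a_3^2+\epsilon$, the nearest point has bounded coefficients. By Step 1, its squared distance divided by $p$ is then below $M(r)=1/\{r+\zeta(r)\}$ by a fixed amount, up to $o_P(1)$. Applying \eqref{eq:scalar} to a finite net of coefficients shows that this event has vanishing probability. Hence $a_1^2\le\rho a_3^2+o_P(1)$.

\textit{Step 3.} Given $(\theta,u,v)$, the joint law of $\Sigma$, $\hat\Omega$ and the training data is invariant under rotations fixing $\theta$ and $u$. It follows that, given the rotated model and the $a_i$, the vector $R\omega_2$ is uniform among unit vectors orthogonal to $R\theta$ and $Ru$. So $\sqrt p\,R\omega_2$ is within $o_P(\sqrt p)$ of an independent standard normal vector. By Step 2, we can therefore realize
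\[
Rv=\alpha_1(\sqrt\rho\,R\theta+g_1)+a_2Ru+\alpha_2g_2+o_P(\sqrt p).
\]
Here $g_1,g_2$ are standard normal and independent of each other and of the rotated model, while $\alpha_1=a_1/\sqrt\rho$ and $\alpha_2=(a_3^2-\alpha_1^2)_+^{1/2}$ are bounded.

A linear rule with direction $w$ has conditional error rate $\Phi\{-w^\top(\mu_1-\mu_2)/(2|w|_\Sigma)\}+o(1)$. This is invariant under rotation and uniformly continuous in $w/|w|$. Up to an arbitrarily small amount, the two-stage error rate is thus at least the expected minimum of the conditional error rates over a fixed finite grid of $(\alpha_1,a_2,\alpha_2)$.

Every grid direction can be computed from the data allowed in \eqref{eq:side}. With $\lceil\sqrt n\rceil$ further observations per group, validation attains the minimum up to $o(1)$, and these observations do not change the bound \eqref{eq:side}. Letting $\rho\downarrow\zeta_{\rm two}-1/m$ proves (ii).

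(iii) Since $G$ is not Gaussian, $d\zeta/dr>0$ and $\zeta>1/m$ on $(0,\infty)$. By \eqref{eq:dPsi}, the minimizer of $\Psi$ is $r_*=\cR(\zeta_*)$. Since $s$ is not constant,
\[
\frac{d\cR}{d\zeta}=\frac{\E(s+\zeta)^{-2}}{\{\E(s+\zeta)^{-1}\}^2}-1>0 .
\]
Hence $r_*>\cR(1/m)>0$ and $1/m<\zeta_{\rm two}<\zeta_*$. Finally, $V$ is strictly increasing when $\E\lambda L^2>0$. \qed

\subsection*{Proof of Theorem \ref{thm:fast}}

The distribution $G$ is not Gaussian. By \eqref{eq:dPsi}, every minimizer of $\Psi$ therefore solves $r=\cR(\zeta(r))$. So the minimizer $r_*$ is unique, (A3) holds, and $M(r_*)=e(1)$.

For a working model, define $M'$ and $\zeta'$ from $G'$, and $\cR'$ from the empirical law of the $s'(\lambda_i)$. Start from $\zeta_1=1/\Var(G')$ and the constant vector $v_1$ equal to the mean of $G'$. Put $r_j=\cR'(\zeta_j)$ and $\zeta_{j+1}=\zeta'(r_j)$. The VAMP iteration is
\begin{align*}
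u_j&=r_j^{-1}\big[(r_j+\zeta_j)\{s'(S)+\zeta_jI\}^{-1}\{(A'/N')(S)z+\zeta_jv_j\}-\zeta_jv_j\big],\\
v_{j+1}&=\zeta_{j+1}^{-1}\{(r_j+\zeta_{j+1})\bar\theta_j-r_ju_j\},
\end{align*}
where $\bar\theta_j$ is the coordinatewise posterior mean at $u_j$ under the prior $G'$ and noise variance $1/r_j$.

We use the following result of \cite{vamp}, in the form of \cite[Theorem 2.1]{li} after centering the prior. Suppose that $\theta$ is i.i.d.\ from a boundedly supported nondegenerate $G'$, and that $z\sim N_p(A'(S)\theta,N'(S))$ with $U$ Haar. Suppose that $s'$ is nonconstant and that each of its values has positive probability under $F$. Then $p^{-1}|\theta-\bar\theta_j|^2-M'(r_j)\to0$ for each fixed $j$. Using the empirical law in $\cR'$ changes the iterates only by $o_P(\sqrt p)$. Such working models can be $\varepsilon$-accurate for any $\varepsilon$, with $G'$ supported in a fixed bounded interval.

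With the true $G$ and $s$, the scalar recursion increases to its unique fixed point $r_*$. Fix $j$ so that its error $M(r_j)$ is close to $e(1)$, and then let $\varepsilon\to0$. The map $z\mapsto\bar\theta_j$ has bounded coordinates and a Lipschitz constant that stays bounded in this limit. By Lemma \ref{lem:channel}, Talagrand's inequality $W_2^2\le2\KL$ for a standard normal reference law \cite{talagrand}, and coupling by ranks, the true pair $(\theta,z)$ can be coupled with the pair in the cited result at mean square cost $C\varepsilon p+o(p)$.

Hence $\limsup_pp^{-1}\E_0|\theta-\bar\theta_j|^2$ can be made arbitrarily close to $e(1)$. By \eqref{eq:B2} with $W=1$ and the Pythagorean identity, \eqref{eq:close} holds for $\bar\theta_j$. The rest of the proof of Claim II is unchanged. There are $n$ rules and $O(\sqrt n)$ evaluations of each. Every evaluation needs one eigendecomposition and polynomially many further operations. \qed

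\end{document}
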